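# A short proof of the convergence rates for the r-convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact set $S\subset\mathbb R^d$ is to be recovered from $n$ independent points whose density is bounded away from zero on $S$. Rodríguez Casal proved that, if a ball of radius $r$ rolls on both sides of $\partial S$, the $r$-convex hull of the sample converges almost surely at the rate $(\log n/n)^{2/(d+1)}$. This holds for the Hausdorff distance, the Hausdorff distance between boundaries and the distance in measure. We give a short, self-contained proof, based on two changes of scale and one use of Markov's inequality. The same argument covers radii that tend to zero.

**Résumé**

Nous donnons une preuve courte et élémentaire des vitesses de convergence presque sûre obtenues par Rodríguez Casal pour l'enveloppe $r$-convexe d'un échantillon. Elle repose sur deux changements d'échelle et sur l'inégalité de Markov.

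## 1. Introduction

Support estimation asks for the reconstruction of a compact set $S\subset\mathbb R^d$ from independent observations $X_1,\dots,X_n$ of a distribution carried by $S$. The error of an estimator $C$ is usually measured by the *distance in measure* or by the *Hausdorff distance*,

$$d_\mu(S,C)=\mu(S\triangle C),\qquad d_H(S,C)=\max\Big\{\sup_{x\in S}d(x,C),\ \sup_{x\in C}d(x,S)\Big\},$$

where $\mu$ is Lebesgue measure and $d(x,A)=\inf_{a\in A}\|x-a\|$. A third criterion, $d_H(\partial S,\partial C)$, also penalizes small holes far from $\partial S$.

For smooth convex sets, Dümbgen and Walther [3] showed that the convex hull of the sample has Hausdorff error of order $(\log n/n)^{2/(d+1)}$. Rodríguez Casal [7, Theorem 3] obtained this rate, under all three criteria, for the $r$-convex hull and for smooth sets that need not be convex. Later work on volume estimation [1] and on the choice of $r$ [8] relies on his results. The *expected* distance in measure can be bounded without the logarithm by a longer construction of unavoidable families of sets [1,5]. We do not consider that refinement.

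The proof in [7] follows the sample along the boundary. It shows that the observations within $\epsilon^2$ of $\partial S$ are $2\epsilon$-dense along it, using a packing bound and an analysis of spherical caps. A computation with normal vectors then limits how far an empty ball centered outside $S$ can enter $S$. Empty balls centered inside $S$ are excluded separately, and the volume of the boundary layer is quoted from Walther [11].

We will instead measure the set of *centers* of empty balls. If the estimator misses a point lying well inside $S$, this set contains a small ball, although its expected volume is exponentially small. Markov's inequality finishes the probabilistic part. Centers inside and outside $S$ are treated together. No packing number, normal vector, cap integral or tube formula is needed, and no result on set estimation is used.

Several ingredients come from earlier work. Reducing the theorem to the inclusion of an erosion of $S$ in the estimator is the strategy of [7]. The closest antecedent of our Proposition 1 is in Walther [11], where a dilation of a smooth set is compared with a dilation of the sample through a packing argument. We claim no novelty for the form of that bound. The mass of a ball is bounded through its intersection with an inner ball in Arias-Castro and Rodríguez-Casal [2, Lemma 2], in the plane and by integration. The formula for an expected volume is due to Robbins [6], and passing from a small uncovered volume to a full covering by a slight enlargement is a classical device (see Rogers [9]). The homothety in Proposition 2 is the argument behind Kneser's inequality for parallel sets [4,10]. Our contribution is to combine these ideas into a complete elementary proof.

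Section 2 fixes the notation and the shape assumptions, and Section 3 recalls the estimator. The results are stated in Section 4 and proved in Section 5.

## 2. Notation and preliminary results

We write $B(x,r)$ and $\mathring B(x,r)$ for the closed and open Euclidean balls, $B=B(0,1)$ and $\omega=\mu(B)$. The dilation and the erosion of $S$ are

$$B(S,h)=\{x: d(x,S)\le h\},\qquad S\ominus hB=\{x: B(x,h)\subset S\}.$$

**Definition 1.** The *$r$-convex hull* $C_r(A)$ is the complement of the union of all open balls of radius $r$ that miss $A$. We call $A$ *$r$-convex* when $C_r(A)=A$.

In [7] the set $S$ is nonempty and compact, and it satisfies the equivalent conditions of Walther's rolling theorem ([12], reproduced as [7, Theorem 1]). We use only two of the properties listed there:

- **(R1)** $S$ is $r$-convex.
- **(R2)** $S$ is a union of closed balls of radius $r$.

Property (R1) is part of condition (2) of that theorem. Property (R2) is the identity $S=(S\ominus rB)\oplus rB$ of condition (1), where $\oplus$ is Minkowski addition. Both remain true when $r$ is decreased, since an open (closed) ball is a union of open (closed) balls of any smaller radius.

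**Remark 1.** A reader who takes the rolling condition as the definition can check (R1) and (R2) directly. Suppose that each $s\in\partial S$ lies in a closed ball of radius $r$ contained in $S$ and in another contained in $\overline{S^c}$. These balls have disjoint interiors, so they are tangent at $s$. Let $0<\delta=d(x,\partial S)<r$ and let $s\in\partial S$ be nearest to $x$. The ball $\mathring B(x,\delta)$ lies in $\operatorname{int}(S)$ or in $S^c$. It therefore misses the ball at $s$ on the opposite side, and is externally tangent to it. Hence $x$ is interior to the ball on its own side. A point with $d(x,\partial S)\ge r$ is itself the center of a suitable ball. This gives (R2). It also gives (R1), because $S$ is then the closure of its interior, so open balls contained in $\overline{S^c}$ miss $S$.

## 3. The estimator

The estimator is $C_r(\mathcal X_n)$, where $\mathcal X_n=\{X_1,\dots,X_n\}$. It is a closed set. A point lies outside it exactly when that point belongs to an open ball of radius $r$ containing no observation. Since $\mathcal X_n\subset S$ with probability one, (R1) gives, almost surely,

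$$C_r(\mathcal X_n)\subset C_r(S)=S\quad\text{for all } n. \tag{1}$$

## 4. Main results

The first statement is the main theorem of [7].

**Theorem 1.** (*Rodríguez Casal* [7]) *Let $S\subset\mathbb R^d$ be a nonempty compact set satisfying* (R1) *and* (R2). *Let $X_1,X_2,\dots$ be independent with common distribution $P_X$, whose density vanishes outside $S$ and is at least $b>0$ almost everywhere on $S$. Then, with probability one, each of*

$$d_H\big(S,C_r(\mathcal X_n)\big),\qquad d_H\big(\partial S,\partial C_r(\mathcal X_n)\big),\qquad d_\mu\big(S,C_r(\mathcal X_n)\big)$$

*is $O\big((\log n/n)^{2/(d+1)}\big)$.*

When $r$ is unknown, one may use a radius that decreases with the sample size. The same proof applies.

**Theorem 2.** *In the setting of Theorem 1, let $0<r_n\le r$ be nonrandom, with $nr_n^d/\log n\to\infty$. Then, with probability one, the three distances for $C_{r_n}(\mathcal X_n)$ are*

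$$O\Big(r_n^{-(d-1)/(d+1)}\,(\log n/n)^{2/(d+1)}\Big).$$

**Remark 2.** Theorem 4 of [7] has the larger factor $r_n^{-1}$. The factor above is the one found in [1,5] for the expected distance in measure.

## 5. Proofs

**Proof.** (Theorem 1) Proposition 1 shows that the estimator contains a slight erosion of $S$. Proposition 2, which is deterministic, turns this inclusion into bounds for the three distances. The exponent comes from the following lemma: two balls that overlap to a depth of order $\epsilon$ share an ellipsoid with one axis of order $\epsilon$ and the others of order $\sqrt\epsilon$.

**Lemma 1.** *If $0<\epsilon\le\rho$ and $\|y-z\|\le2(\rho-\epsilon)$, then*

$$\mu\big(B(y,\rho)\cap B(z,\rho)\big)\ge\omega\,\rho^{(d-1)/2}\epsilon^{(d+1)/2}.$$

**Proof.** Choose coordinates in which the centers are $\pm(1-t)\rho e_1$, where $\epsilon/\rho\le t\le1$. For $v=(v_1,v')\in\mathbb R\times\mathbb R^{d-1}$ put $Tv=(tv_1,\sqrt t\,v')$. If $\|v\|\le\rho$, convexity of the square gives

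$$\|Tv\pm(1-t)\rho e_1\|^2=\big(tv_1\pm(1-t)\rho\big)^2+t\|v'\|^2\le t\|v\|^2+(1-t)\rho^2\le\rho^2 .$$

So both balls contain $T(B(0,\rho))$, whose volume is $t^{(d+1)/2}\omega\rho^d$. $\square$

**Proposition 1.** *Let $0<\epsilon<r/4$ and $p=b\,\omega\,(r/2)^{(d-1)/2}\epsilon^{(d+1)/2}$. Then $S\ominus4\epsilon B\subset C_r(\mathcal X_n)$ outside an event of probability at most*

$$\frac{\mu(B(S,r))}{\omega\epsilon^d}\,e^{-np}. \tag{2}$$

**Proof.** Put $\rho=r-\epsilon$ and $W=B(S,r-3\epsilon)$, and consider the random set

$$V=\{y\in W: d(y,\mathcal X_n)>\rho\}.$$

Each $y\in W$ is within $\rho-2\epsilon$ of a point of $S$, and by (R2) that point lies in a ball $B(z,\rho)\subset S$. Thus $\|y-z\|\le2(\rho-\epsilon)$. As $\rho\ge r/2$, Lemma 1 yields $P_X(B(y,\rho))\ge p$. By Fubini's theorem,

$$E\,\mu(V)=\int_W\big(1-P_X(B(y,\rho))\big)^n\,dy\le\mu(B(S,r))\,e^{-np}. \tag{3}$$

Suppose that some $x\in S\ominus4\epsilon B$ is not in $C_r(\mathcal X_n)$. Then there is $y$ with $\|x-y\|<r$ and $d(y,\mathcal X_n)\ge r$. Since $B(x,4\epsilon)\subset S$, we also have $d(y,S)\le r-4\epsilon$. By the triangle inequality, $\mathring B(y,\epsilon)\subset V$. The inclusion can therefore fail only on the event $\{\mu(V)\ge\omega\epsilon^d\}$. By (3) and Markov's inequality, this event has probability at most (2). $\square$

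**Proposition 2.** *Let $0<h<r$ and let $C$ be a closed set with $S\ominus hB\subset C\subset S$. Then*

$$d_H(S,C)\le h,\qquad d_H(\partial S,\partial C)\le h,\qquad d_\mu(S,C)\le\frac{d\,h}{r}\,\mu(S).$$

**Proof.** Whenever $B(z,r)\subset S$, we have $B(z,r-h)\subset C$. By (R2), every $s\in S$ is thus within $h$ of some $x\in C$. This is the first bound.

If $s\in\partial S$, then $s\notin\operatorname{int}(C)$, so the segment from $s$ to this $x$ meets $\partial C$. Hence $d(s,\partial C)\le h$. Conversely, let $x\in C$ satisfy $d(x,\partial S)>h$. Then $B(x,h')\subset S$ for some $h'>h$, so $B(x,h'-h)\subset C$ and $x\notin\partial C$. This proves the second bound.

For the third, fix $R>r$. By (R2) and compactness, there are distinct points $z_1,\dots,z_m$ with $B(z_i,r)\subset S$ and $S\subset\bigcup_i\mathring B(z_i,R)$. The cells

$$K_i=\{x\in B(z_i,R):\|x-z_i\|\le\|x-z_j\|\text{ for all } j\}$$

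cover $S$ and overlap only within hyperplanes. Each $K_i$ is convex and contains $z_i$. So the homothety with center $z_i$ and ratio $\lambda=(r-h)/R$ maps $K_i$ into $K_i\cap B(z_i,r-h)\subset K_i\cap C$. Therefore

$$\mu(C)\ge\sum_i\mu(K_i\cap C)\ge\lambda^d\sum_i\mu(K_i)\ge\lambda^d\mu(S).$$

Letting $R\downarrow r$, we get $\mu(C)\ge(1-h/r)^d\mu(S)\ge(1-dh/r)\,\mu(S)$. $\square$

To finish the proof of the theorem, take

$$\epsilon_n=\Big(\frac2r\Big)^{(d-1)/(d+1)}\Big(\frac{3\log n}{b\,\omega\,n}\Big)^{2/(d+1)}, \tag{4}$$

which makes $np=3\log n$. For large $n$ we have $\epsilon_n<r/4$, and (2) is $O(n^{2d/(d+1)-3})$, which is summable. By the Borel–Cantelli lemma and (1), with probability one,

$$S\ominus4\epsilon_nB\subset C_r(\mathcal X_n)\subset S\quad\text{for all large } n.$$

By Proposition 2, both Hausdorff distances are then at most $4\epsilon_n$, and the distance in measure is at most $4d\,\mu(S)\,\epsilon_n/r$. $\square$

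**Proof.** (Theorem 2) Properties (R1) and (R2) hold with $r_n$ in place of $r$, hence so do (1) and Proposition 1. Define $\epsilon_n$ by (4) with the same replacement. Then $\epsilon_n/r_n$ is a constant multiple of $\big(\log n/(nr_n^d)\big)^{2/(d+1)}$, so $\epsilon_n<r_n/4$ for large $n$. Since $r_n\le r$, the bound (2) is no larger than in the preceding proof and remains summable. Thus, almost surely, $S\ominus4\epsilon_nB\subset C_{r_n}(\mathcal X_n)\subset S$ for all large $n$. Proposition 2, applied with the original radius $r$, shows that the three distances are $O(\epsilon_n)$. $\square$
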